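\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\SE}{\operatorname{SE}(2)}
\newcommand{\Max}{\operatorname{Max}}
\newcommand{\Cut}{\operatorname{Cut}}
\newcommand{\tc}{t_{\mathrm{cut}}}
\newcommand{\KK}{\mathbf K}
\newcommand{\EE}{\mathbf E}

\title{Cut time and optimal synthesis on the group of motions of a plane with control in a half-disc}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct the complete optimal synthesis in the time minimization problem on $\SE$ with control in a half-disc, which models a car that can drive forward and turn in place. For a fixed distance between the end positions, the boundary value problem is reduced to maximizing a strictly concave function on a square. Global optimality is then decided by three inequalities for the angles between the end headings and the chord. Any two configurations are joined by one, two or three optimal trajectories, and we determine when each case occurs. We find the cut locus and the cut time of every normal extremal. The answers involve one function defined implicitly through elliptic integrals, and for one family of extremals the cut time is the unique root of a scalar equation. The cut time is discontinuous, and some extremals stay optimal after meeting another minimizer.
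\end{abstract}

\section{Introduction}

The study of fastest motions of a car in the plane goes back to L.~Dubins~\cite{Dubins} and to J.~Reeds and L.~Shepp~\cite{RS}. A car with position $(x,y)$ and heading $\theta$ obeys the equations
\begin{equation}\label{eq:sys}
\dot x=u_1\cos\theta,\qquad \dot y=u_1\sin\theta,\qquad \dot\theta=u_2,
\end{equation}
and a model is specified by the set $U$ of admissible values of $(u_1,u_2)$. If $U$ is the unit disc, one obtains the sub-Riemannian problem on the group $\SE\simeq\R^2\times S^1$. Its cut time, cut locus and optimal synthesis were found by Yu.\,L.~Sachkov~\cite{S1,S2}, following joint work with I.~Moiseev~\cite{MoS}.

The planar projections of sub-Riemannian minimizers may have cusps, which is a drawback when they are used to trace lines in images. For this reason R.~Duits, S.~Meesters, J.-M.~Mirebeau and J.~Portegies~\cite{DMMP} removed the reverse gear, so that $U$ becomes a half-disc. A recent application of this idea is given in~\cite{Vis}. The following is known about the half-disc model.
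\begin{itemize}
\item Sub-Riemannian geodesics without cusps are globally optimal, and the set of their endpoints has been described by U.~Boscain, R.~Duits, F.~Rossi and Yu.\,L.~Sachkov~\cite{BDRS,DBRS}. This solves the problem for the boundary conditions that need no rotation in place.
\item Minimizers exist and can rotate in place only at their two ends. For certain sets of endpoints, \cite[Theorem~3]{DMMP} also says at which end a rotation occurs.
\item A.\,P.~Mashtakov~\cite{M} integrated the Hamiltonian system of the maximum principle. His Theorem~4 states that a minimizer consists of a rotation, a sub-Riemannian minimizer without interior cusps, and another rotation. The cut time and the selection of the optimal trajectory for given boundary conditions are posed there as open problems.
\item Mashtakov and Sachkov~\cite{MS1,MS2} described the extremals for controls in a circular sector and gave estimates for the cut time.
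\end{itemize}

In this paper we solve both problems posed in~\cite{M}, replacing the necessary condition of its Theorem~4 by a criterion. Let $r>0$ be the length of the chord joining the end positions, and let $\alpha,\beta$ be the angles from the chord to the end headings, taken as real numbers. We show that each triple $(r,\alpha,\beta)$ belongs to exactly one trajectory ``rotation, cuspless geodesic, rotation'' with continuous control. This trajectory is optimal if and only if
\[
|\alpha+D_r(\beta)|\le\pi,\qquad |\beta+D_r(\alpha)|\le\pi,\qquad |\beta-\alpha|\le2\pi,
\]
where $D_r$ is the odd nondecreasing function defined in~\eqref{eq:D}.

We borrow from~\cite{DBRS} the use of planar arc length, in which the adjoint equations become linear. The main new ingredient is the convexity of the travel time in $(\alpha,\beta)$, which comes from the second variation identity~\eqref{eq:second}. It lets us compare extremals that are not related by a reflection. Such comparisons are needed here, whereas for the full disc the reflections determine the cut time~\cite{S1}.

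The paper is organized as follows. Section~\ref{sec:statement} states the problem. Section~\ref{sec:pmp} recalls the consequences of the Pontryagin maximum principle (PMP). In Section~\ref{sec:arcs} we prove convexity and solve the boundary value problem. Section~\ref{sec:synthesis} gives the optimal synthesis, and Section~\ref{sec:cut} gives the cut time and the cut locus. From control theory we use without proof only the PMP and the existence of minimizers.

\section{Statement of the problem}\label{sec:statement}

We consider system~\eqref{eq:sys} for $q=(x,y,\theta)\in\SE$, with measurable controls taking values in
\[
U=\{(u_1,u_2)\mid u_1^2+u_2^2\le1,\ u_1\ge0\}.
\]
By left invariance we may start at $q_0=(0,0,0)$. The problem is to find the trajectories $\gamma$ with
\begin{equation}\label{eq:problem}
\gamma(0)=q_0,\qquad\gamma(T)=q_1,\qquad T\to\min .
\end{equation}
A solution exists for every $q_1\in\SE$, see~\cite[Theorem~1]{DMMP} or~\cite[Theorem~1]{M}. We call the solutions \emph{minimizers}.

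The \emph{cut time} $\tc(\gamma)$ of an extremal trajectory is the supremum of those $t$ for which $\gamma|_{[0,t]}$ is optimal. The \emph{cut locus} $\Cut$ is the set of points $\gamma(\tc(\gamma))$, where $\gamma$ runs over the normal extremals with finite cut time. The \emph{Maxwell set} $\Max$ is the set of points reached by more than one minimizer.

\begin{remark}\label{rem:axis}
Let $q_1=(0,0,\theta_1)$ with $|\theta_1|\le\pi$. Then $T\ge|\theta_1|$, and equality forces $u_2\equiv1$ or $u_2\equiv-1$, hence $u_1\equiv0$. So the minimizers are the shortest rotations in place. There is one for $|\theta_1|<\pi$ and there are two for $|\theta_1|=\pi$.
\end{remark}

\section{Pontryagin maximum principle}\label{sec:pmp}

This section recalls material from~\cite{M} in the form that we need. By the PMP~\cite{AS}, along a minimizer there is a nowhere vanishing Lipschitz covector $(h_1,h_2,h_3)$ such that, almost everywhere,
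\begin{equation}\label{eq:vert}
\dot h_1=-u_2h_3,\qquad\dot h_2=u_1h_3,\qquad\dot h_3=u_2h_1,
\end{equation}
\[
u_1h_1+u_2h_2=H:=\sqrt{\max(h_1,0)^2+h_2^2},\qquad H\equiv0\ \text{ or }\ H\equiv1 .
\]
If $H\equiv0$, then $h_2\equiv0$ and $u_1h_1=u_1h_3=0$. Hence $u_1=0$, and we are in the situation of Remark~\ref{rem:axis}.

In the normal case $H\equiv1$ the maximum condition gives
\begin{equation}\label{eq:control}
u_1=\max(h_1,0),\qquad u_2=h_2 .
\end{equation}
System \eqref{eq:sys}, \eqref{eq:vert}, \eqref{eq:control} is locally Lipschitz, so its solutions are unique in both directions of time. It is invariant under the \emph{reflection} that changes the signs of $y,\theta,h_2,h_3$. By~\eqref{eq:vert},
\[
h_1+ih_3=\rho e^{i\psi},\qquad\text{where $\rho\ge0$ and $\psi-\theta$ are constant.}
\]
Here $\rho^2$ is the Casimir function, denoted by $E$ in~\cite{M}.

If $\rho=0$, the car rotates in place forever. If $\rho>0$, the zeros of $h_1$ are simple. On a maximal interval where $h_1\le0$, the car rotates in place with velocity $h_2=\pm1$. Such an interval has length $\pi$ unless it is truncated by an end of the trajectory. A piece of the extremal in whose interior $h_1>0$ is called a \emph{forward arc}. It is a sub-Riemannian geodesic without interior cusps.

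The next fact is from~\cite{DMMP,M}. We include a version of the shortcut argument of~\cite{M}.

\begin{lemma}\label{lem:inner}
A normal extremal that contains a rotation between two forward arcs is not optimal.
\end{lemma}

\begin{proof}
After a reflection, $\psi$ increases from $\pi/2$ to $3\pi/2$ during the rotation. Near this interval $\dot\psi=\sqrt{1-u_1^2}$ and $u_1=\rho\max(\cos\psi,0)$. For small $\varepsilon>0$, the piece $\pi/2-\varepsilon\le\psi\le3\pi/2+\varepsilon$ takes time at least $\pi+2\varepsilon$. By the symmetry $\psi\mapsto2\pi-\psi$, its planar displacement points in the direction $\psi=0$, and its length is $l=O(\varepsilon^2)$. The same configurations are joined by turning clockwise through $\pi/2-\varepsilon$, driving the distance $l$, and turning clockwise through $\pi/2-\varepsilon$ again. This takes time $\pi-2\varepsilon+l<\pi+2\varepsilon$.
\end{proof}

\section{Forward arcs and the boundary value problem}\label{sec:arcs}

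\subsection{Parametrization}

On a forward arc we use the planar arc length $s\in[0,L]$, where $ds=h_1\,dt$, and denote $d/ds$ by a prime. Put $h=h_2$ and $w=h_1=\sqrt{1-h^2}$, and let $\kappa$ be the curvature of the planar curve. Then
\begin{equation}\label{eq:basic}
h_3=h',\qquad h''=h,\qquad\kappa=\psi'=\frac hw,\qquad w'=-\kappa h',\qquad\kappa'=\frac{h'}{w^3}.
\end{equation}
With $a=-h(0)$ and $b=h(L)$ we get
\begin{equation}\label{eq:h}
h(s)=\frac{b\sinh s-a\sinh(L-s)}{\sinh L},\qquad(a,b)\in Q:=[-1,1]^2 .
\end{equation}
Conversely, for any $(a,b)\in Q$ and $L>0$ this function satisfies
\begin{equation}\label{eq:wbound}
1-h^2\ \ge\ 1-\frac{\cosh^2(s-L/2)}{\cosh^2(L/2)}=\frac{\sinh s\,\sinh(L-s)}{\cosh^2(L/2)} .
\end{equation}
So $1/w$ is integrable, and $(w,h,h')$ with $dt=ds/w$ solves \eqref{eq:vert}, \eqref{eq:control}. Thus, up to motions of the plane, the forward arcs of finite duration are parametrized by $(a,b,L)\in Q\times(0,\infty)$.

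On the arc we take $\psi=\arg(w+ih')\in[-\pi/2,\pi/2]$. Define $r>0$ and $\omega\in(-\pi/2,\pi/2)$ by
\begin{equation}\label{eq:chord}
re^{i\omega}=\int_0^Le^{i\psi}ds=\frac{I+i(a+b)}{\rho},\qquad I=\int_0^Lw\,ds,\qquad\rho^2=1+\frac{a^2+b^2+2ab\cosh L}{\sinh^2L},
\end{equation}
and put
\begin{equation}\label{eq:ABJ}
A=\psi(0)-\omega,\qquad B=\psi(L)-\omega,\qquad J=\int_0^L\frac{ds}w=\int_0^L\sqrt{1+\kappa^2}\,ds .
\end{equation}
Then $r$ is the length of the chord, $A$ and $B$ are the angles from the chord to the end tangents, and $J$ is the duration of the arc. The integrals $I$ and $J$ are elliptic.

The functions $r,A,B,J$ are continuous on $Q\times(0,\infty)$, by~\eqref{eq:wbound} and dominated convergence. They are smooth for $|a|,|b|<1$. Replacing $h(s)$ by $-h(s)$ or by $-h(L-s)$ preserves $L,r,J$ and gives the symmetries
\begin{equation}\label{eq:sym}
(a,b,A,B)\mapsto(-a,-b,-A,-B),\qquad(a,b,A,B)\mapsto(b,a,B,A).
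\end{equation}

At the vertices of $Q$ everything is expressed by the complete elliptic integrals $\KK=\KK(k)$ and $\EE=\EE(k)$ of modulus $k=\tanh(L/2)$. For $(a,b)=(-1,1)$ we have $\rho=k$ and $dt=d\psi/\sqrt{1-k^2\cos^2\psi}$, so
\begin{equation}\label{eq:C}
r=\frac{2(\KK-\EE)}k,\qquad J=2\KK,\qquad-A=B=\frac\pi2 .
\end{equation}
For $(a,b)=(1,1)$ we have $\rho=1/k$. The substitution $h=-\cos\varphi$ gives $dt=k\,d\varphi/\sqrt{1-k^2\sin^2\varphi}$, so
\begin{equation}\label{eq:S}
r=2\sqrt{(\KK-\EE)^2+k^2},\qquad J=2k\KK,\qquad A=B=\sigma:=\arctan\frac{\KK-\EE}k\in\Bigl(0,\frac\pi2\Bigr).
\end{equation}
In both cases $r$ increases strictly with $L$, because $(\KK-\EE)/k=\int_0^{\pi/2}k\sin^2\varphi\,(1-k^2\sin^2\varphi)^{-1/2}d\varphi$.

The following lemma is a strict form of the half-space property of cuspless geodesics~\cite[Theorem~7]{DBRS}.

\begin{lemma}\label{lem:acute}
If $|a|,|b|<1$, then $|A|,|B|<\pi/2$. Consequently $|A|,|B|\le\pi/2$ for all $(a,b)\in Q$.
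\end{lemma}

\begin{proof}
Since $|B|<\pi$, by~\eqref{eq:sym} it suffices to prove that $\cos B>0$. From~\eqref{eq:chord},
\[
\rho^2r\cos B=w(L)I+h'(L)\bigl(h(L)-h(0)\bigr).
\]
This is positive if the last term is nonnegative. Otherwise, after a change of sign, $h'(L)>0$ and $h(L)<h(0)$. Then $h=c\cosh(s-s_0)$ with $c>0$ and $0<s_0<L$. Hence $\rho<1$, and $\psi$ increases from some $\psi_0>-\pi/2$ to some $\psi_1\in(0,\pi/2)$. With $m=\psi_1-\pi/2<0$ we have
\[
r\cos B=\int_{\psi_0}^{\psi_1}\sin(\psi-m)R(\psi)\,d\psi,\qquad R(\psi)=\frac{ds}{d\psi}=\frac{\rho\cos\psi}{\sqrt{1-\rho^2\cos^2\psi}} .
\]
If $\psi_0\ge m$, the integral is positive. If $\psi_0<m$, then $2m-\psi_0<\psi_1$. The function $R$ is even and decreases in $|\psi|$, so $R(m+\xi)\ge R(m-\xi)$ for $0\le\xi\le m-\psi_0$. Therefore the integral over $[\psi_0,2m-\psi_0]$ is nonnegative, and the remaining part is positive.
\end{proof}

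\subsection{Variations with a fixed chord}

Place the arc in the complex plane with its chord on $[0,r]$:
\[
Z(s)=\int_0^se^{i\vartheta}ds,\qquad\vartheta=\psi-\omega .
\]
Let $\delta$ denote the derivative along a vector $(\delta a,\delta b,\delta L)$ in the space of parameters. Functions of $s$ are differentiated at fixed $s$. Define real functions $\mu,\nu,\zeta$ by
\[
\delta Z=(\mu+i\nu)e^{i\vartheta},\qquad\zeta=\delta h-\mu h' .
\]

\begin{lemma}\label{lem:var}
Let $|b|<1$. Suppose that either $|a|<1$, or $|a|=1$ and $\delta a=0$. If $(\delta a,\delta b,\delta L)\ne0$ and $\delta r=0$, then
\begin{equation}\label{eq:second}
\delta a\,\delta A+\delta b\,\delta B=\int_0^L\left[\frac{\zeta^2}{w^3}+w\nu'^2+\Bigl(\frac{h'^2}{w^3}+\frac{h^2}w\Bigr)\nu^2\right]ds>0 .
\end{equation}
In the case $|a|<1$ we also have
\begin{equation}\label{eq:first}
\delta J=a\,\delta A+b\,\delta B .
\end{equation}
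\end{lemma}

\begin{proof}
First let $|a|<1$. From $\delta Z'=i\,\delta\vartheta\,e^{i\vartheta}$ we get
\begin{equation}\label{eq:munu}
\mu'=\kappa\nu,\qquad\delta\vartheta=\nu'+\kappa\mu .
\end{equation}
Differentiating the values of $Z$, $\vartheta$ and $h$ at the two ends gives
\begin{equation}\label{eq:ends}
(\mu,\nu,\nu',\zeta)\big|_{s=0}=(0,0,\delta A,-\delta a),\qquad(\mu,\nu,\nu',\zeta)\big|_{s=L}=(-\delta L,0,\delta B,\delta b).
\end{equation}
The relations $\delta\vartheta'=\delta\kappa=\delta h/w^3$ and $\delta h''=\delta h$, together with \eqref{eq:basic} and~\eqref{eq:munu}, yield
\[
\nu''=\frac\zeta{w^3}-\kappa^2\nu,\qquad\zeta''=\zeta-(\kappa\nu)'h'-2\kappa h\nu .
\]
Since $1+\kappa^2=w^{-2}$, it follows that
\begin{align*}
(\zeta\nu'-\zeta'\nu)'&=\frac{\zeta^2}{w^3}-\frac{\zeta\nu}{w^2}+\kappa h'\nu\nu'+(\kappa'h'+2\kappa h)\nu^2,\\
(w\nu\nu')'&=w\nu'^2+\frac{\zeta\nu}{w^2}-\kappa h'\nu\nu'-\kappa h\nu^2 .
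\end{align*}
So the integrand in~\eqref{eq:second} is the derivative of $F=\zeta\nu'-\zeta'\nu+w\nu\nu'$, and~\eqref{eq:ends} gives the equality in~\eqref{eq:second}. If the integral vanishes, then $\zeta\equiv0$ and $\nu\equiv0$, hence $\mu\equiv0$. By~\eqref{eq:ends} this means $\delta a=\delta b=\delta L=0$, which is excluded.

Similarly, \eqref{eq:basic} and~\eqref{eq:munu} give $h\,\delta\kappa=(h\nu'-h'\nu+\mu/w)'$. Substituting this in $\delta J=\delta L/w(L)+\int_0^Lh\,\delta\kappa\,ds$ proves~\eqref{eq:first}.

Now let $|a|=1$ and $\delta a=0$. By~\eqref{eq:wbound}, $w^2/s$ is a positive smooth function of $(s,b,L)$ for $0\le s\le L$. Hence $r,A,B$ are smooth in $(b,L)$, and $\vartheta$ is smooth in $(\sqrt s,b,L)$. The computation of $F'$ remains valid for $s>0$. As $s\to0$, we have $\mu,\nu,\delta h=O(s)$ and $\kappa=O(s^{-1/2})$. By~\eqref{eq:munu}, the derivatives $\mu',\nu',\zeta'$ are bounded, and $\zeta=O(s)$. Thus $F\to0=-\delta a\,\delta A$, and we conclude as before.
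\end{proof}

If $\partial r/\partial L$ vanished, the vector $(0,0,1)$ would contradict~\eqref{eq:second}. By~\eqref{eq:sym}, this shows that $\partial r/\partial L\ne0$ whenever $(a,b)$ is not a vertex of $Q$. The vertices are covered by \eqref{eq:C} and~\eqref{eq:S}. Moreover $r\le L$, and $r\ge I/\rho\to\infty$ as $L\to\infty$, by \eqref{eq:wbound} and~\eqref{eq:chord}. So for each $(a,b)\in Q$ the map $L\mapsto r$ is an increasing bijection of $(0,\infty)$. Its inverse $L(r,a,b)$ is jointly continuous, and it is smooth in the open square and along each open edge.

From now on we regard $A,B,J$ as functions of $(a,b)\in Q$ for a fixed $r>0$, and put
\begin{equation}\label{eq:Phi}
\Phi_r(a,b)=aA+bB-J .
\end{equation}

\begin{lemma}\label{lem:convex}
\begin{enumerate}
\item The function $\Phi_r$ is $C^1$ and strictly convex on $Q$, with gradient $(A,B)$. In particular, $A$ increases strictly in $a$, and $B$ increases strictly in $b$.
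\item If $|a|<1$, then $A(a,1)<A(a,-1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) In the open square $\nabla\Phi_r=(A,B)$ by~\eqref{eq:first}. This extends to $Q$ because $\Phi_r,A,B$ are continuous. The relative interior of any segment in $Q$ lies in the open square or in an open edge. There the second derivative of $\Phi_r$ along the segment is positive, by \eqref{eq:second} and~\eqref{eq:sym}.

(2) In the open square take the variation with $\delta a=0$, $\delta b=1$, $\delta r=0$. Then $\delta A=\partial A/\partial b$, and $\delta h=c\sinh s$ for some constant $c$. Since $\delta\vartheta(s)=\delta A+\int_0^s\delta\kappa\,ds$, we have
\[
\delta Z(L)=ir\,\delta A+i\int_0^L\delta\kappa(s)\bigl(Z(L)-Z(s)\bigr)ds .
\]
So the condition $\nu(L)=0$ reads
\[
\delta A\;r\cos B+c\int_0^L\frac{\sinh s}{w^3}\operatorname{Re}\Bigl[\bigl(Z(L)-Z(s)\bigr)e^{-iB}\Bigr]ds=0 .
\]
Lemma~\ref{lem:acute}, applied to the arc and to its subarcs $[s,L]$, shows that $\cos B$ and the integral are positive. Hence $\operatorname{sign}\delta A=-\operatorname{sign}c$. If both vanished, then $\delta h$, $\delta\vartheta$, $\delta Z$ and $\zeta$ would vanish identically, contrary to $\zeta(L)=1$. So $\partial A/\partial b$ has a constant sign in the open square. At $a=b=0$ we have $c=1/\sinh L>0$, so this sign is negative.
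\end{proof}

\subsection{Standard trajectories}

\begin{definition}
A \emph{standard trajectory} starts at $q_0$ and consists of a rotation with velocity $-a$ for a time $\tau_1\ge0$, a forward arc with parameters $(a,b,L)$, and a rotation with velocity $b$ for a time $\tau_2\ge0$. Here $\tau_1=0$ unless $|a|=1$, and $\tau_2=0$ unless $|b|=1$. Its \emph{chord coordinates} are $r$ and the real numbers
\begin{equation}\label{eq:coords}
\alpha=A+a\tau_1,\qquad\beta=B+b\tau_2 .
\end{equation}
\end{definition}

We put no upper bound on $\tau_1$ and $\tau_2$. By Section~\ref{sec:pmp}, every minimizer that ends at a point with $(x,y)\ne(0,0)$ is a normal extremal and is standard, with $\tau_1,\tau_2\le\pi$. A standard trajectory ends at
\begin{equation}\label{eq:Pi}
\Pi(r,\alpha,\beta)=(r\cos\alpha,\,-r\sin\alpha,\,\beta-\alpha\bmod2\pi).
\end{equation}
So two standard trajectories have the same endpoint exactly when they have the same $r$ and their pairs $(\alpha,\beta)$ are \emph{congruent}, that is, equal modulo $2\pi\mathbb Z^2$.

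Conditions~\eqref{eq:coords} say that $(\alpha,\beta)-\nabla\Phi_r(a,b)$ lies in the outer normal cone of $Q$ at $(a,b)$. This holds if and only if $(a,b)$ attains the maximum in
\begin{equation}\label{eq:W}
W_r(\alpha,\beta)=\max_{(a,b)\in Q}\bigl(a\alpha+b\beta-\Phi_r(a,b)\bigr).
\end{equation}
By Lemma~\ref{lem:convex} there is exactly one maximizer. It is therefore the only subgradient of the convex function $W_r$ at $(\alpha,\beta)$. By \eqref{eq:Phi} and~\eqref{eq:coords}, the maximum equals $J+\tau_1+\tau_2$. We have arrived at the following result.

\begin{theorem}\label{thm:bvp}
For every $r>0$ and $(\alpha,\beta)\in\R^2$ there is exactly one standard trajectory with chord coordinates $(r,\alpha,\beta)$. Its duration is $W_r(\alpha,\beta)$, and its parameters $(a,b)$ are the unique maximizer in~\eqref{eq:W}. The function $W_r$ is convex and $C^1$, with $\nabla W_r=(a,b)$. It is jointly continuous in $(r,\alpha,\beta)$ and satisfies
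\[
W_r(\alpha,\beta)=W_r(\beta,\alpha)=W_r(-\alpha,-\beta).
\]
\end{theorem}

\section{Optimal synthesis}\label{sec:synthesis}

It remains to compare the values of $W_r$ at congruent points. If $b<1$, then $\beta\le B(a,b)<B(a,1)\le\pi/2$. Hence $b=1$ whenever $\beta\ge\pi/2$, and by symmetry $b=-1$ whenever $\beta\le-\pi/2$. Therefore
\begin{equation}\label{eq:linear}
W_r(\alpha,\pm\beta)=W_r(\alpha,\pm\pi/2)+\beta-\pi/2\qquad\text{for }\beta\ge\pi/2,
\end{equation}
and the same holds in the first argument. Define
\begin{equation}\label{eq:D}
D_r(\alpha)=\tfrac12\bigl(W_r(\alpha,\pi/2)-W_r(\alpha,-\pi/2)\bigr),\qquad\Delta(r)=D_r(\pi/2).
\end{equation}
Let $k_1$ and $k_2$ be the moduli for which \eqref{eq:C} and~\eqref{eq:S}, respectively, give the chord length $r$. Then $W_r(\pi/2,-\pi/2)=2\KK(k_1)$ and $W_r(\pi/2,\pi/2)=2k_2\KK(k_2)+\pi-2\sigma$. Thus
\begin{equation}\label{eq:Delta}
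\Delta(r)=\frac\pi2+k_2\KK(k_2)-\KK(k_1)-\arctan\frac{\KK(k_2)-\EE(k_2)}{k_2}.
\end{equation}
When $r$ is fixed we write $W$, $D$ and $\Delta$.

\begin{lemma}\label{lem:D}
The function $D$ is odd and $C^1$. It satisfies $0<D'<1$ on $(-\pi/2,\pi/2)$, and $D'=0$ outside this interval. In particular, $0<\Delta<\pi/2$ and $|D(\alpha)|\le\min(|\alpha|,\Delta)$.
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:bvp}, $D$ is odd and $D'=(a_+-a_-)/2$, where $a_\pm(\alpha)$ is the value of $a$ at the point $(\alpha,\pm\pi/2)$. At these points $b=\pm1$. By Lemma~\ref{lem:convex} and \eqref{eq:sym}--\eqref{eq:S}, the maps
\[
A(\cdot,1):[-1,1]\to[-\pi/2,\sigma],\qquad A(\cdot,-1):[-1,1]\to[-\sigma,\pi/2]
\]
are increasing bijections. By~\eqref{eq:coords}, $a_+$ and $a_-$ are their inverses, extended by $-1$ to the left and by $1$ to the right. So $a_+=a_-$ for $|\alpha|\ge\pi/2$.

Let $|\alpha|<\pi/2$. Then $a_+>-1$ and $a_-<1$. If $a_+\le a_-$, both numbers lie in $(-1,1)$, and Lemma~\ref{lem:convex} gives the contradiction
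\[
\alpha=A(a_+,1)<A(a_+,-1)\le A(a_-,-1)=\alpha .
\]
So $D'>0$. Finally, $D'=1$ would require $a_+=1$ and $a_-=-1$, that is, $\sigma\le\alpha\le-\sigma$. This is impossible.
\end{proof}

Let $\Omega_r\subset\R^2$ be the curvilinear hexagon given by the three inequalities
\begin{equation}\label{eq:Omega}
|\beta+D_r(\alpha)|\le\pi,\qquad|\alpha+D_r(\beta)|\le\pi,\qquad|\beta-\alpha|\le2\pi .
\end{equation}

\begin{theorem}\label{thm:main}
Let $q_1=(x_1,y_1,\theta_1)$ and $r=\sqrt{x_1^2+y_1^2}>0$.
\begin{enumerate}
\item The solutions of problem~\eqref{eq:problem} are exactly the standard trajectories whose chord coordinates satisfy $\Pi(r,\alpha,\beta)=q_1$ and $(\alpha,\beta)\in\Omega_r$. The minimum time is $W_r(\alpha,\beta)$.
\item For any such $(\alpha,\beta)$, the number of solutions is one plus the number of equalities in~\eqref{eq:Omega}. It is at most three, and it equals three exactly when
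\[
q_1=\bigl(-r\cos\Delta(r),\ \pm r\sin\Delta(r),\ 0\bigr).
\]
\end{enumerate}
The Maxwell set is $\Max=\{(0,0,\pi)\}\cup M_1\cup M_2\cup M_3$, where
\begin{align*}
M_1&=\{\Pi(r,\alpha,\pi-D_r(\alpha))\mid r>0,\ |\alpha|\le\pi-\Delta(r)\},\\
M_2&=\{\Pi(r,\pi-D_r(\beta),\beta)\mid r>0,\ |\beta|\le\pi-\Delta(r)\},\\
M_3&=\{(-r\cos\chi,\,r\sin\chi,\,0)\mid r>0,\ |\chi|\le\Delta(r)\}.
\end{align*}
\end{theorem}

\begin{proof}
A minimizer exists and is standard. So by Theorem~\ref{thm:bvp} the minimizers correspond bijectively to the points where $W$ attains its minimum on the congruence class determined by $q_1$. We call these points optimal.

\emph{Step 1: optimal points lie in $\Omega_r$.} Fix $\alpha$. By convexity, $g(\beta)=W(\alpha,\beta)-W(\alpha,\beta-2\pi)$ is nondecreasing. By~\eqref{eq:linear}, on $[\pi/2,3\pi/2]$ it equals $2(\beta+D(\alpha)-\pi)$. This expression vanishes at an interior point of the interval, because $|D|<\pi/2$. Hence for all $\alpha$ and $\beta$
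\begin{equation}\label{eq:sign}
\operatorname{sign}\bigl(W(\alpha,\beta)-W(\alpha,\beta-2\pi)\bigr)=\operatorname{sign}\bigl(\beta+D(\alpha)-\pi\bigr).
\end{equation}
At an optimal point $g(\beta)\le0\le g(\beta+2\pi)$, which is the first inequality in~\eqref{eq:Omega}. The second follows by symmetry. Together they imply
\begin{equation}\label{eq:box}
|\alpha|,|\beta|\le\pi+\Delta<3\pi/2 .
\end{equation}
Suppose that \eqref{eq:box} holds and $\beta-\alpha\ge2\pi$. Then $\alpha$ and $\beta-2\pi$ are less than $-\pi/2$, while $\beta$ and $\alpha+2\pi$ are greater than $\pi/2$. From~\eqref{eq:linear} and $W(-\pi/2,\pi/2)=W(\pi/2,-\pi/2)$ we get
\begin{equation}\label{eq:diag}
W(\alpha,\beta)-W(\alpha+2\pi,\beta-2\pi)=2(\beta-\alpha-2\pi).
\end{equation}
So $\beta-\alpha\le2\pi$ at an optimal point, and by symmetry $\alpha-\beta\le2\pi$.

\emph{Step 2: congruent points of $\Omega_r$ have the same value of $W$.} Let $(\alpha,\beta)$ and $(\alpha',\beta')=(\alpha,\beta)-2\pi(m,n)$ be distinct points of $\Omega_r$. By~\eqref{eq:box}, $m,n\in\{0,\pm1\}$. Up to interchanging the two points, there are four cases.
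\begin{itemize}
\item $(m,n)=(0,1)$. The first inequality at both points forces $\beta+D(\alpha)=\pi$. The values agree by~\eqref{eq:sign}.
\item $(m,n)=(1,0)$. In the same way $\alpha+D(\beta)=\pi$, and the values agree.
\item $(m,n)=(-1,1)$. The third inequality at both points forces $\beta-\alpha=2\pi$. The values agree by~\eqref{eq:diag}.
\item $(m,n)=(1,1)$. By~\eqref{eq:box}, $\beta>\pi/2$ and $\beta'<-\pi/2$. The second inequality then gives $\alpha\le\pi-\Delta$ and $\alpha'\ge-\pi+\Delta$. Since $\Delta>0$, this contradicts $\alpha-\alpha'=2\pi$.
\end{itemize}
Each class contains an optimal point, which lies in $\Omega_r$ by Step~1. So all points of $\Omega_r$ are optimal, and (1) is proved.

\emph{Step 3: counting.} Let $(\alpha,\beta)\in\Omega_r$. By Step~2, each other congruent point of $\Omega_r$ produces an equality in~\eqref{eq:Omega} at $(\alpha,\beta)$, and different points produce different equalities. Conversely, by \eqref{eq:sign}, \eqref{eq:diag} and symmetry, each equality gives a congruent point with the same value of $W$, which is therefore optimal. This proves the counting rule.

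Consequently the Maxwell points with $r>0$ are the images of the three sides of $\Omega_r$ on which $\beta+D(\alpha)=\pi$, $\alpha+D(\beta)=\pi$ or $\beta-\alpha=2\pi$. The opposite sides have the same images.

On the first side $\beta>\pi/2$, so $D(\beta)=\Delta$. The second inequality becomes $-\pi-\Delta\le\alpha\le\pi-\Delta$, and within this range the third becomes $\alpha\ge-\pi+\Delta$. So this side is given by $|\alpha|\le\pi-\Delta$, and its image is the part of $M_1$ with the given $r$. The second side gives $M_2$ by symmetry. On the third side $D(\alpha)=-\Delta$ and $D(\beta)=\Delta$. The other two inequalities reduce to $|\alpha+\pi|\le\Delta$, which gives $M_3$.

On each side a further equality holds only at the two endpoints, and there exactly one further equality holds. All the endpoints are congruent to $\pm(\pi-\Delta,\pi-\Delta)$. By~\eqref{eq:Pi} this proves (2). Remark~\ref{rem:axis} accounts for the point $(0,0,\pi)$.
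\end{proof}

\begin{remark}
Theorems \ref{thm:bvp} and~\ref{thm:main} give the following procedure for finding all minimizers to a point $q_1$ with $r>0$. Choose $\alpha,\beta\in[-\pi,\pi]$ with $\Pi(r,\alpha,\beta)=q_1$. Among the shifts of this pair by $2\pi(m,n)$ with $|m|,|n|\le1$, keep those that satisfy~\eqref{eq:Omega}. For each of them solve the strictly concave problem~\eqref{eq:W}, and read off the rotation times from~\eqref{eq:coords}. The control at the initial moment is $(\sqrt{1-a^2},-a)$ with $a=\partial W_r/\partial\alpha$. By left invariance this is an optimal feedback law.
\end{remark}

\section{Cut time and cut locus}\label{sec:cut}

Let $\gamma:[0,\infty)\to\SE$ be a normal extremal from $q_0$. If $\rho>0$, let $\tau\in[0,\pi]$ and $t_1\in(\tau,\infty]$ be the times at which its first maximal forward arc begins and ends. For $\tau<t\le t_1+\pi$ the restriction $\gamma|_{[0,t]}$ is standard. Its chord coordinates $(r(t),\alpha(t),\beta(t))$ are given by \eqref{eq:chord}, \eqref{eq:ABJ} and~\eqref{eq:coords}. Define the continuous function
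\[
f(t)=\bigl|\alpha(t)+D_{r(t)}(\beta(t))\bigr| .
\]
Arcs of finite length have finite duration. So $t_1=\infty$ exactly when $h(s)=ce^{-s}$ on the arc, and then the planar curve is a straight line or a tractrix. If $t_1<\infty$, we apply the reflection if necessary and assume that $h_2(t_1)=1$.

\begin{theorem}\label{thm:cut}
If $\rho=0$ or $\tau=\pi$, then $\tc=\pi$. For $\rho>0$ and $\tau<\pi$ the cut time is as follows.
\begin{enumerate}
\item If $t_1=\infty$ and $\tau\le\pi/2$, then $\tc=\infty$.
\item If $t_1<\infty$ and $f(t_1)\le\pi$, let $(r,\alpha,B)$ be the chord coordinates at time $t_1$. Then
\[
\tc=t_1+\beta_*-B,\qquad
\beta_*=\begin{cases}\min\{\pi-D_r(\alpha),\ \alpha+2\pi\},&\alpha\le\pi-\Delta(r),\\ D_r^{-1}(\pi-\alpha),&\alpha>\pi-\Delta(r),\end{cases}
\]
where $D_r^{-1}$ is the inverse of $D_r|_{[-\pi/2,\pi/2]}$.
\item In all other cases the equation $f(t)=\pi$ has exactly one root in $(\tau,t_1)$, and this root is $\tc$.
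\end{enumerate}
\end{theorem}

\begin{proof}
The case $\rho=0$ follows from Remark~\ref{rem:axis}. If $\tau=\pi$, then $\gamma$ is optimal on $[0,\pi]$. Suppose it were optimal slightly longer. Replacing the initial half-turn by the opposite one would give a minimizer with $r>0$ and a discontinuous control, contrary to~\eqref{eq:control}.

Let $\tau<\pi$. For $\tau<t\le t_1$, Lemma~\ref{lem:acute} gives $|\beta|\le\pi/2$ and $|\beta-\alpha|\le\pi+\tau$. So the first and third inequalities in~\eqref{eq:Omega} are strict. By Theorem~\ref{thm:main}, for these $t$ the restriction $\gamma|_{[0,t]}$ is optimal if and only if $f(t)\le\pi$. As $t\downarrow\tau$, the angles $A$ and $B$ tend to zero, so $f(t)\to\tau<\pi$ by Lemma~\ref{lem:D}.

We claim that any root $t_*\in(\tau,t_1)$ of $f=\pi$ equals $\tc$. The restriction $\gamma|_{[0,t_*]}$ is optimal, and by Theorem~\ref{thm:main} there is a different minimizer $\tilde\gamma$ to $\gamma(t_*)$. Suppose $\gamma$ were optimal up to some $t'\in(t_*,t_1)$. Then $\tilde\gamma$ followed by $\gamma|_{[t_*,t']}$ would be a minimizer, hence a normal extremal. On a forward arc the control determines the covector, since $(h_1,h_2,h_3)=(u_1,u_2,\dot u_2/u_1)$. Uniqueness for \eqref{eq:sys}, \eqref{eq:vert}, \eqref{eq:control} would give $\tilde\gamma=\gamma|_{[0,t_*]}$, a contradiction. This proves the claim. It also proves (3) when $t_1<\infty$, since then $f(t_1)>\pi$ and a root exists.

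Let $t_1=\infty$. If $\tau=0$, then $|\alpha|\le\pi/2$, so $f<\pi$ at all times. If $\tau>0$, then after a reflection $h=e^{-s}$ and $a=-1$. The angle $\psi$ increases from $-\pi/2$ and tends to $0$. So each initial piece of the arc has $-\pi/2<A<0<B$, and $A\to-\pi/2$, $B\to0$ as $t\to\infty$. The quantity $\alpha+D_r(\beta)=A-\tau+D_r(B)$ therefore stays in $(-\tau-\pi/2,\pi/2)$ and tends to $-\tau-\pi/2$. This proves (1) and the rest of (3).

In case (2), $(\alpha,B)\in\Omega_r$. During the rotation that follows the arc, $r$ and $\alpha$ are constant and $\beta=B+t-t_1$. The expressions $\beta+D(\alpha)$, $\alpha+D(\beta)$ and $\beta-\alpha$ are nondecreasing in $\beta$, so only their upper bounds in~\eqref{eq:Omega} can fail. If $\alpha\le\pi-\Delta$, the second bound always holds, and the other two amount to $\beta\le\beta_*$. If $\alpha>\pi-\Delta$, then $D(B)\le\pi-\alpha<\Delta$. The second bound then amounts to $\beta\le\beta_*$, where $\beta_*\in[B,\pi/2)$, and it implies the other two.

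Thus for $\beta\ge B$ we have $(\alpha,\beta)\in\Omega_r$ if and only if $\beta\le\beta_*$. The standard trajectory with coordinates $(r,\alpha,\beta_*)$ is optimal, so its last rotation takes time at most $\pi$. Hence it is a restriction of $\gamma$. Longer restrictions $\gamma|_{[0,t]}$ are not optimal, by Theorem~\ref{thm:main} for $t\le t_1+\pi$ and by Lemma~\ref{lem:inner} for $t>t_1+\pi$.
\end{proof}

\begin{remark}
If $\tau=0$ and $t_1<\infty$, case (2) always applies and gives $\tc=t_1+\pi-B-D_r(A)$. If $\tau>0$ and $0<\rho<1$, the arc is~\eqref{eq:C} with $k=\rho$. Then case (2) applies exactly when $\tau\le\pi/2+\Delta(r)$, and
\[
\tc=2\KK(\rho)+\min\{\pi,\ \tau+\pi/2+\Delta(r)\},\qquad r=2\bigl(\KK(\rho)-\EE(\rho)\bigr)/\rho .
\]
\end{remark}

\begin{theorem}\label{thm:locus}
The cut locus is $\Cut=\Max\setminus N$, where $N\subset M_2$ is the union of two strips:
\[
N=\{\Pi(r,\pi-D_r(\beta),\beta)\mid r>0,\ \pi/2\le|\beta|<\pi-\Delta(r)\}.
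\]
Each point of $N$ is reached by exactly two minimizers, and both remain optimal beyond it.
\end{theorem}

\begin{proof}
By the proof of Theorem~\ref{thm:cut}, an extremal with finite cut time is optimal on $[0,\tc]$. At time $\tc$ it is either at $(0,0,\pi)$ or at a point where an equality holds in~\eqref{eq:Omega}. So $\Cut\subset\Max$. The point $(0,0,\pi)$ is the cut point of the extremals with $\rho=0$.

A point of $M_1\cup M_3$ has a minimizer with $\beta>\pi/2$ and with $\beta=\pi-D(\alpha)$ or $\beta=\alpha+2\pi$. This minimizer ends with a rotation, and $\beta=\beta_*$. So the point lies in $\Cut$. The points of $M_2$ with $|\beta|=\pi-\Delta$ belong to $M_3$.

Every other point of $M_2$ has exactly two minimizers, with angles $(\pm\pi-D(\beta),\beta)$. Their parameters $a$ equal $\pm1$. By~\eqref{eq:sym}, their parameters $b$ are the numbers $a_\pm(\beta)$ from the proof of Lemma~\ref{lem:D}.

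If $|\beta|<\pi/2$, then $a_+>-1$, $a_-<1$ and $a_+-a_-<2$. So at least one of the two minimizers has $|b|<1$. It ends at a time in $(\tau,t_1)$ where $f=\pi$, and this is its cut time.

If $\pi/2\le|\beta|<\pi-\Delta$, both minimizers have $b=\operatorname{sign}\beta$. A short further rotation increases $|\beta|$ and leaves $D(\beta)$ unchanged, so both pairs of angles stay in $\Omega_r$. The prolonged trajectories are optimal, hence normal extremals. An extremal is determined by any piece that contains a forward arc, so no extremal has its cut point here.
\end{proof}

\begin{remark}\label{rem:jump}
At a point of $N$ one minimizer contains an arc of type~\eqref{eq:C}, with $\rho<1$, and the other contains an arc of type~\eqref{eq:S}, with $\rho>1$. So they are not related by the symmetries~\eqref{eq:sym}.

Fix $\rho>1$ and consider the extremals with $\tau>0$. Their first arc is~\eqref{eq:S} with $k=1/\rho$, and $\alpha=\sigma+\tau$. For $\tau=\pi-\Delta-\sigma$, Theorem~\ref{thm:cut} gives $\beta_*=\pi-\Delta$. This extremal runs inside $N$ during a time interval of length $\pi/2-\Delta>0$ before its cut time. Hence the uniqueness of minimizers before the cut time, stated in Remark~4 of the arXiv version of~\cite{M}, fails exactly at the points of $N$. When $\tau$ decreases to $\pi-\Delta-\sigma$ from above, $\beta_*\to\pi/2$. So the cut time, as a function of the initial covector, has a jump of size $\pi/2-\Delta$.
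\end{remark}

\section*{Conclusion}

For the left-invariant time minimization problem on $\SE$ with control in a half-disc, we have carried out the two steps left open in~\cite{M}. The results are:
\begin{itemize}
\item unique solvability of the boundary value problem for standard trajectories in chord coordinates, and convexity of the travel time in the two angles (Theorem~\ref{thm:bvp});
\item a necessary and sufficient condition for optimality, the Maxwell set and the exact number of minimizers (Theorem~\ref{thm:main} and Remark~\ref{rem:axis});
\item the cut time of every normal extremal, including the list of extremals that are optimal for all time (Theorem~\ref{thm:cut});
\item the cut locus, which is a proper subset of the Maxwell set (Theorem~\ref{thm:locus}).
\end{itemize}

\end{document}
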